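# Lower bounds on the rounds of sub-problems for the restricted inverse optimal value problem under weighted $l_1$ norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted inverse optimal value problem asks for a least change of the costs, under weighted $l_1$ norm, that makes a given solution $x^0$ optimal with a given value $K$. Jia, Guan, Qian and Pardalos solve its Hitchcock and shortest path cases with $O(\log\mathcal L)$ minimum cost flow sub-problems. Here $\mathcal L$ is the largest of the weights, the entries of $x^0$ and the number $n$ of variables.

We ask whether other sub-problems can do better. We allow any totally unimodular program and any 0-1 optimization problem as a sub-problem, polynomially many per round. We also allow randomization and unlimited preprocessing of all data except $K$. Comparisons involving $K$ count as sub-problems, and rounding is not available.

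Firstly, if the sub-problems have size $O(n)$ and their data are polynomials of bounded degree in $K$, then some Hitchcock instances need $\Omega(\log\mathcal L/(\log\log\mathcal L)^2)$ rounds. Secondly, if the degree is unrestricted but arithmetic operations are counted, then some instances with very large numbers need more than $n^{\varepsilon/7}$ parallel steps, even with sub-problems of size $n^{2-\varepsilon}$. Finally, we note that the shortest path case needs only one minimum cost flow.

## 1. Introduction

Inverse combinatorial optimization goes back to Burton and Toint (1992), who sought the least change of arc lengths that turns given paths into shortest paths. A common framework is the linear program

$$(LP_c)\qquad \min\{cx : Ax=b,\ x\ge 0\}$$

with $n$ variables and a feasible solution $x^0\neq0$. Zhang and Liu (1996) and Ahuja and Orlin (2001) showed how to make $x^0$ optimal by a least change of $c$ under $l_1$ norm. For network problems, one minimum cost flow suffices. Ahmed and Guan (2005) prescribed the optimal value instead of the solution.

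Jia et al. (2023) prescribe both. Given weights $d>0$ and a number $K$, their problem is

$$(RIOVLP_1)\qquad \min\Big\{\sum_j d_j|\bar c_j-c_j| : x^0\text{ is optimal for }(LP_{\bar c}),\ \bar cx^0=K\Big\}.$$

For unimodular $A$ and integral $d,x^0$, they solve it by binary search on a multiplier $z$. The search uses $O(\log\mathcal L)$ sub-problems $(D^z)$, where $\mathcal L=\max\{d_{\max},x^0_{\max},n\}$. For the Hitchcock and shortest path problems, $(D^z)$ is a minimum cost flow problem. A similar logarithmic factor occurs for budget-constrained flows (Holzhauser et al., 2016). Parametric search (Megiddo, 1979) and Newton's method (Radzik, 1998) also proceed through a sequence of sub-problems.

Known lower bounds rest on counting breakpoints. Zadeh (1973) and Carstensen (1983) constructed parametric flow problems with exponentially many of them. Mulmuley (1999) deduced that minimum cost flow has no fast parallel algorithm without bit operations; see also Seiller et al. (2018). Such counting does not apply once minimum cost flow is itself a unit-cost operation, because one call whose data depend on $K$ can have exponentially many outcomes. We know of no earlier lower bound for $(RIOVLP_1)$ that allows such calls.

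In this paper, an algorithm may design its own sub-problems, on any networks and with any real coefficients. It knows everything except $K$, and it learns about $K$ only through sub-problems, which include comparisons. We prove the following for the Hitchcock problem.

* Suppose the sub-problems have size $\gamma n$ and bounded degree in $K$, and polynomially many are solved per round. Then some instances need $\Omega\big(\log\mathcal L/(\gamma(\log\log\mathcal L)^2)\big)$ rounds (Theorem 1). So, in this model and with sub-problems of linear size, the bound of Jia et al. cannot be improved to $O(\log^{1-\varepsilon}\mathcal L)$.
* Suppose arbitrary arithmetic is allowed and counted, and the sub-problems have size $n^{2-\varepsilon}$. Then some instances, whose numbers may be very large, need more than $n^{\varepsilon/7}$ parallel steps, even with $2^{n^{\varepsilon/7}}$ processors (Theorem 2). The exponent 2 is best possible in the model.

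These are bounds on adaptivity, not on sequential running time. In contrast, one minimum cost flow solves the shortest path case (Theorem 3).

The idea is that the breakpoints of the optimal value, as a function of $K$, are bilinear in $c$ and $x^0$. They can therefore use nearly $n\log\mathcal L$ different binary positions, whereas the signed sums of $N$ integers have only $O(N\log N)$ different 2-adic orders. We use this to limit each round to one block of the digits of $K$.

Several ingredients are known. Lemma 3 is a form of Goemans' lemma (Radzik, 1998; see Dadush et al., 2020, Lemma 3.5). Counting roots with $p$-adic Newton polygons is standard (Lenstra, 1999), and the Wronskian inequality in Lemma 5 is classical. Binary counters in flow networks go back to Zadeh (1973); see also Disser and Skutella (2013).

Section 2 gives an optimality condition and the model. Section 3 bounds the number of roots of a sub-problem. Section 4 treats the Hitchcock and shortest path problems, and Section 5 concludes. Logarithms are binary.

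## 2. Properties of the problem $(RIOVLP_1)$

### 2.1. An optimality condition

Let $J=\{j:x^0_j=0\}$ and $\bar J=\{j:x^0_j>0\}$. Put $l_j=0$ on $J$ and $l_j=-d_j$ on $\bar J$. After the substitution $y\mapsto zx^0-y$, the sub-problem $(D^z)$ of Jia et al. is equivalent to

$$\varphi(z)=\min\{cy: Ay=zb,\ l\le y\le d\}.$$

For a row vector $\pi$, define $c^\pi_j=\pi A_j$ on $\bar J$ and $c^\pi_j=\max\{c_j,\pi A_j\}$ on $J$.

**Lemma 1.** *Suppose $Ay=zb$, $l\le y\le d$, and*

$$\pi A_j>c_j\Rightarrow y_j=d_j,\qquad \pi A_j<c_j\Rightarrow y_j=l_j.\tag{1}$$

*Then $c^\pi$ is an optimal solution of $(RIOVLP_1)$ for $K=\pi b$. If the columns with $l_j<y_j<d_j$ span the column space of $A$, it is the only optimal solution.*

**Proof.** By complementary slackness, $\bar c$ is feasible if and only if some $\pi'$ satisfies $\pi'A_j\le\bar c_j$ on $J$, $\pi'A_j=\bar c_j$ on $\bar J$, and $\pi'b=K$. In that case

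$$d_j|\bar c_j-c_j|\ \ge\ y_j(\bar c_j-c_j)\ \ge\ y_j(\pi'A_j-c_j)$$

for all $j$, so the objective value is at least $zK-cy$. The pair $(c^\pi,\pi)$ is feasible and gives equality by (1).

Every optimal pair therefore gives equality. If $l_j<y_j<d_j$, equality forces $\pi'A_j=\bar c_j=c_j=\pi A_j$. Under the spanning assumption, $\pi'A=\pi A$. Finally, $c^\pi$ is the unique vector closest to $c$ among those compatible with $\pi A$. ∎

### 2.2. The model of computation

**Definition 1.** A *sub-problem of size $N$ and degree $D$* is a list $F=(f_1,\dots,f_N)$ of real polynomials in $K$ of degree at most $D$. Its *signed sums* are $\epsilon F=\sum_i\epsilon_if_i$ for $\epsilon\in\{0,\pm1\}^N$. Its *answer* at $K$ consists of the signs of all $3^N$ signed sums at $K$. A *root* of $F$ is a real root of a signed sum that is not the zero polynomial. We call $F$ *integral* if its coefficients are integers.

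The answer is constant on any interval that contains no root.

Consider a linear program with a totally unimodular matrix whose costs, finite bounds and right-hand sides are the entries of $F$. Its basic primal and dual solutions, slacks and reduced costs are signed sums. So the answer identifies an optimal basis whenever there is one. The answer also solves $\min\{\sum_i f_ix_i:x\in S\}$ for every $S\subseteq\{0,1\}^N$. A comparison is a sub-problem of size 1.

**Definition 2.** An *instance* is a tuple $(A,b,c,d,x^0)$. A *$(T,P,N,D)$-algorithm* for it works in $T$ rounds. In each round it obtains the answers to at most $P$ sub-problems of size at most $N$ and degree $D$. It then outputs $\bar c$ as a vector of rational functions of $K$, with numerators and denominators of degree at most $D$. Its choices may depend arbitrarily on the instance, random bits and earlier answers. It *solves* the instance if, for each $K$ for which $(RIOVLP_1)$ is feasible, the output is optimal with probability at least $1/2$.

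**Definition 3.** An *arithmetic algorithm* stores $K$ and may introduce arbitrary real constants. In one step, each of its $P$ processors does one of two things. It applies $+,-,\times$ or $/$ to stored numbers, or it submits at most $N$ stored numbers as a sub-problem and may store any of their signed sums. The output consists of stored numbers. Choices and correctness are as in Definition 2, and division by zero counts as failure.

Let $N\ge2$. After $r$ steps, every stored number is a rational function of $K$ with numerator and denominator of degree at most $N^r$. Multiplying a sub-problem by the square of the product of its denominators preserves the answer. Hence an arithmetic algorithm with $T$ steps yields a $(T,P,N,2N^T)$-algorithm.

The next lemma records upper bounds in this model. Its first part is essentially the search of Jia et al.

**Lemma 2.** *Let $A$ be unimodular and let $d,x^0$ be integral. With $D=1$, the instance can be solved*

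1. *in $O(1+\log\mathcal L/\log P)$ rounds of $P\ge2$ comparisons;*
2. *by one sub-problem of size $n^2+1$, or by one of size $O(n\log\mathcal L)$.*

**Proof.** By duality, the optimal value is $\max_z\{Kz-\varphi(z)\}$. The slopes of $\varphi$ cut the $K$-axis into intervals. Inside each, the problem is infeasible or this value is affine. In the latter case the optimal pairs $(\bar c,K)$ form a polyhedron, so $\bar c$ can be chosen affine in $K$. It thus suffices to compare $K$ with all slopes of $\varphi$.

(1) By Lemma 1 of Jia et al. (2023), each breakpoint (turning coordinate) of $\varphi$ is a fraction whose numerator and denominator are at most $2\mathcal L^2$ in absolute value. Apply $P$-ary search to the $O(\mathcal L^4)$ slopes.

(2) Each slope is $\pi b=\sum_jx^0_j\,\pi A_j$ for a basic dual solution $\pi$. By unimodularity, each $\pi A_j$ is a signed sum of costs. So $K-\pi b$ is a signed sum of $K$ and the products $x^0_jc_{j'}$. It is also a signed sum of $K$ and the numbers $2^ic_j$, $0\le i\le2\log\mathcal L$. ∎

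## 3. The roots of a sub-problem

In this section all sub-problems have size $N\ge3$ and degree $D\ge1$. Put $R=\lceil4N\log N\rceil$. For an integer or an integer polynomial $g$, let $\operatorname{ord}g$ be the exponent of the largest power of 2 dividing $g$, with $\operatorname{ord}0=\infty$.

**Lemma 3.** *Take $N$ elements of an abelian group. A family of their signed sums whose subset sums are all distinct has at most $R$ members. In particular, the nonzero signed sums of $N$ integers or integer polynomials have at most $R$ different orders.*

**Proof.** A subset sum of $r$ signed sums is a combination of the $N$ elements with coefficients in $[-r,r]$. Hence $2^r\le(2r+1)^N$, which fails for $r\ge4N\log N$. Elements of different finite orders have distinct subset sums, since the term of least order cannot cancel. ∎

### 3.1. Roots with few binary ones

**Lemma 4.** *Let $1\le t\le R$. Let $X$ be a set of integers whose remainders modulo $2^U$ are distinct and have at most $t$ binary ones each. The number of roots in $X$ of an integral sub-problem is at most*

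$$R\,(U+1)^{D-1}\big(3(R+D)/t\big)^t.$$

**Proof.** For each root $\alpha\in X$, choose a nonzero signed sum $g_\alpha$ vanishing at $\alpha$. Write $g_\alpha(\alpha+y)=\sum_{i=1}^Dg_{\alpha,i}y^i$ and put

$$\mu_\alpha(u)=\min_{1\le i\le D}(\operatorname{ord}g_{\alpha,i}+iu),\qquad u=0,\dots,U.$$

Call $\mu_\alpha$ the *type* of $\alpha$. The value $\mu_\alpha(0)=\operatorname{ord}g_\alpha$ has at most $R$ possibilities by Lemma 3. The increments of $\mu_\alpha$ form a non-increasing sequence in $\{1,\dots,D\}$. So there are at most $R(U+1)^{D-1}$ types.

Fix a type $\mu$ and consider only roots of that type. Call $u\in\{1,\dots,U-1\}$ *regular* if $\mu(u+1)-\mu(u)=\mu(u)-\mu(u-1)$. At most $D$ of the numbers $0,\dots,U-1$ are not regular. At a regular $u$, only one index attains the minimum, since two indices $i<i'$ would give

$$\mu(u+1)-\mu(u)\le i<i'\le\mu(u)-\mu(u-1).$$

Consequently, if $u=\operatorname{ord}(\alpha-\alpha')$ is regular, then $\operatorname{ord}g_{\alpha'}(\alpha)=\mu(u)$.

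Fix $\alpha$. The numbers $g_{\alpha'}(\alpha)$ are signed sums of $f_1(\alpha),\dots,f_N(\alpha)$, and $\mu$ is strictly increasing. By Lemma 3, $\operatorname{ord}(\alpha-\alpha')$ takes at most $R+D$ values as $\alpha'\ne\alpha$ varies. List the binary digits of $\alpha\bmod 2^U$ at these positions in increasing order, and pad the list with zeros to length $R+D$.

If $\operatorname{ord}(\alpha-\alpha')=u$, then $\alpha$ and $\alpha'$ list the same positions up to and including $u$, and their digits at $u$ differ. So the lists are distinct. Each has at most $t$ ones, so their number is at most $\sum_{j\le t}\binom{R+D}{j}\le(3(R+D)/t)^t$. ∎

### 3.2. Roots in a large base

For a large base, the dependence on $D$ becomes linear.

**Lemma 5.** *Let $\mathcal X\subset\mathbb Z[Y]$ be finite. Suppose the remainders of its members modulo $Y^U$ are distinct, and each is a sum of $t$ distinct powers of $Y$. For all sufficiently large integers $\beta$, every integral sub-problem has at most $DN^{t+1}$ roots in $\{\alpha(\beta):\alpha\in\mathcal X\}$.*

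**Proof.** *Step 1: replace $\beta$ by $Y$.* Suppose that $\epsilon_\alpha F\ne0$ vanishes at $\alpha(\beta)$ for each $\alpha\in\mathcal X'\subseteq\mathcal X$. The vanishing conditions form a homogeneous linear system in the coefficients of $F$. Over an infinite field, it has a solution with all $\epsilon_\alpha F\neq0$ exactly when, for each $\alpha$, appending the equations $\epsilon_\alpha F=0$ raises its rank.

Only finitely many matrices over $\mathbb Z[Y]$ arise in this way, and for large $\beta$ the substitution $Y=\beta$ preserves all their ranks. So there is such a solution over $\mathbb Q(Y)$. Clear its denominators, and let $W\subset\mathbb Q[Y,K]$ be the $\mathbb Q$-span of its entries. Then $N'=\dim W\le N$, and each $\alpha\in\mathcal X'$ is a root in $K$ of a nonzero member of $W$.

*Step 2: a potential.* For a centre $a\in\mathbb Q[Y]$, expand each $g\in W$ as $\sum g_{j,i}Y^j(K-a)^i$. The functionals $g\mapsto g_{j,i}$ span the dual of $W$, and only finitely many are nonzero. For real $u$, give $g_{j,i}$ the weight $j+iu$. Let $\Phi^a_s(u)$ be the least weight of $s$ linearly independent functionals, for $1\le s\le N'$.

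Each $\Phi^a_s$ is concave and piecewise linear, with slopes in $[0,sD]$. It is the weight of the first $s$ choices of the greedy algorithm. In particular, its right slope is at most that of $\Phi^a_{N'}$.

Let $W_\omega$ consist of those $g\in W$ whose terms all have weight at least $\omega$. Its codimension is the rank of the functionals of weight below $\omega$. If $Y^e$ divides $a-a'$ and $u\le e$, then $W_\omega$ is the same for both centres. Hence $\Phi^a_s(u)=\Phi^{a'}_s(u)$ in that case.

For a sum $a$ of distinct powers of $Y$, let $\sigma(a)$ be the right slope of $\Phi^a_{N'}$ at $\deg a$, where $\deg0=-1$. Clearly $\sigma(0)\le ND$.

Suppose $a$ is the remainder of some $\alpha\in\mathcal X'$. Then $\Phi^a_{N'}=\Phi^\alpha_{N'}$ for $u\le U$. At the centre $\alpha$, all functionals with $i=0$ vanish on one nonzero member of $W$. So every basis contains a functional with $i\ge1$, and $\sigma(a)\ge1$. It now suffices to prove

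$$\sum_{e>\deg a}\sigma(a+Y^e)\le N\sigma(a),\tag{2}$$

because $t$ applications of (2) give $|\mathcal X'|\le N^t\sigma(0)$.

*Step 3: proof of (2).* Fix an integer $e>\deg a$, and group the functionals into classes by their weight $\omega$ at $u=e$. For each class, let

$$V_\omega=\Big\{\sum_{j+ie=\omega}g_{j,i}\,\xi^i: g\in W_\omega\Big\},\qquad r=\dim V_\omega.$$

Let $m_1>\dots>m_r$ be the degrees of the nonzero members of $V_\omega$. Let $o_1<\dots<o_r$ and $o'_1<\dots<o'_r$ be their orders of vanishing at $0$ and at $1$.

For $u$ near $e$, the greedy algorithm treats the classes one after another. In class $\omega$ it chooses $i=m_1,\dots,m_r$ if $u<e$, and $i=o_1,\dots,o_r$ if $u>e$. Moving the centre to $a+Y^e$ substitutes $\xi+1$ for $\xi$. Thus $\sigma(a+Y^e)$ is the sum of $o'_1+\dots+o'_r$ over all classes.

Put $\Delta_\ell=\sum_{j\le\ell}(m_j-o_j)$. The members of $V_\omega$ of degree at most $m_j$ form a space of dimension $r+1-j$, so $m_j\ge o_{r+1-j}$. It follows that $\Delta_\ell\ge\ell(r-\ell)\ge0$.

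The Wronskian of a basis of $V_\omega$ is nonzero and has degree $\sum m_j-\binom r2$. It vanishes to order $\sum o_j-\binom r2$ at $0$ and to order $\sum o'_j-\binom r2$ at $1$. Therefore

$$\sum_j o'_j\ \le\ \Delta_r+\binom r2\ \le\ \sum_{\ell=1}^r\Delta_\ell.$$

Suppose the $s$-th greedy choice is the $\ell$-th in its class. Then the slope of $\Phi^a_s$ drops at $e$ by $\Delta_\ell$ plus the nonnegative contributions of the earlier classes. Hence $\sigma(a+Y^e)$ is at most the sum of the drops of $\Phi^a_1,\dots,\Phi^a_{N'}$ at $e$. To the right of $\deg a$, the slope of each of these functions drops by at most $\sigma(a)$ in total. This proves (2). ∎

### 3.3. Approximate roots

**Lemma 6.** *Let $M\ge1$, and let $X\subset[-M,M]$ be a set of integers in which every integral sub-problem has at most $Z$ roots. Put*

$$H=N(D+1)(M+1)^D,\qquad \eta=H^{-N(D+1)-3}.$$

*For every sub-problem $F$, at most $2RZ$ members of $X$ lie within distance $\eta$ of a root of $F$.*

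**Proof.** For each such $\alpha$, choose a nonzero signed sum $g_\alpha=\epsilon_\alpha F$ with a root within $\eta$ of $\alpha$. Let $\|g\|$ be the largest absolute value of a coefficient of $g$.

Polynomials whose values $\lfloor\log\|g\|\rfloor$ are distinct and of equal parity have distinct subset sums. By Lemma 3, $\lfloor\log\|g_\alpha\|\rfloor$ takes at most $2R$ values. Let $X'$ consist of the $\alpha$ with one fixed value. We show that $|X'|\le Z$.

Scale $F$ so that $1\le\|g_\alpha\|<2$ on $X'$. The mean value theorem gives $|g_\alpha(\alpha)|\le H^2\eta$. The linear map $\Gamma:F\mapsto((\epsilon_\alpha F)(\alpha))_{\alpha\in X'}$ has an integer matrix with $N(D+1)$ columns and entries at most $M^D$ in absolute value. Cramer's rule, applied to a maximal nonsingular submatrix, gives $F'$ with $\Gamma F'=\Gamma F$ whose coefficients are at most $H^{N(D+1)+2}\eta=1/H$ in absolute value.

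Thus $F-F'\in\ker\Gamma$, and $\|\epsilon_\alpha(F-F')\|\ge1-N/H>0$ for all $\alpha\in X'$. Rational points are dense in $\ker\Gamma$. Taking one near $F-F'$ and clearing denominators gives an integral sub-problem that has every member of $X'$ as a root. ∎

## 4. Applications to the Hitchcock and shortest path problems

In both problems we take $A$ to be the node-arc incidence matrix. For the Hitchcock problem, this only changes the signs of the demand equations. The *tension* $\pi A_j$ of an arc is the potential of its tail minus that of its head.

### 4.1. The Hitchcock problem

The instance is a binary counter whose digits select products of one cost and one supply.

**Parameters.** Take integers $k,t\ge1$ and $\beta,G\ge2$, and powers of two $p,q\ge2$. Put

$$w=\log(pq),\qquad h=ktw,\qquad U=tpq,\qquad E=7ktp^2q.$$

Cut $\{1,\dots,h\}$ into $k$ consecutive *blocks* $\ell=1,\dots,k$. Cut each block into $t$ *groups* $\tau=0,\dots,t-1$ of $w$ indices. In each group, call $\log p$ indices *fine* and give them the place values $\omega_r=1,2,4,\dots,p/2$. Call the other $\log q$ indices *coarse* and give them the place values $1,2,4,\dots,q/2$. Define

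$$\zeta_r=\beta^{-p}4^{-r}\quad(1\le r\le h+1),\qquad B_r=2^{h-r}E/\zeta_{h+1}\quad(1\le r\le h).$$

Put $B_{h+1}=0$ and $\delta_r=B_r-B_{r+1}$. For an index $r$ in block $\ell$, and for group $\tau$ of that block, put

$$\theta_r=G^{k-\ell}\beta^U4^{h-r},\qquad \kappa_j=G^{k-\ell}\beta^{\tau pq+jp}\quad(0\le j<q).$$

Then $\theta_{r+1}\le\theta_r/4$, and $\kappa_j<\theta_r$ for all $r$ in the same block.

**Nodes.** There are clusters $C_0,\dots,C_h$ with one source each. The cluster $C_h$ has $q+1$ terminals, and each other cluster has two. In addition, every group has its own source $u$ and terminals $v_0,\dots,v_{p-1}$.

**Arcs.** An arc out of a cluster starts at its source. Arcs from one source into one cluster end at different terminals of that cluster. Types 5–10 below occur for every group, with $0\le i<p$ and with $r$ in that group.

| Type | Arc | $x^0$ | $c$ | $d$ |
|---|---|---|---|---|
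| 1 | source of a cluster → each of its terminals | $1$ | $0$ | $d^*$ |
| 2 | $C_r\to C_{r-1}$, $1\le r\le h$ | $B_r$ | $0$ | $\delta_r\zeta_r$ |
| 3 | $C_r\to C_{r-1}$, $1\le r\le h$ | $0$ | $2\theta_r$ | $\delta_r\zeta_r$ |
| 4 | $C_{r'}\to C_{r-1}$, $1\le r<r'\le h$ | $0$ | $\theta_r$ | $\delta_{r'}\zeta_r$ |
| 5 | $u\to C_{r-1}$, $r$ coarse | $0$ | $\theta_r$ | $7p^2\omega_r$ |
| 6 | $C_{r-1}\to v_i$, $r$ fine | $0$ | $-\theta_r$ | $4\omega_r$ |
| 7 | $u\to C_h$ | $1$ | $0$ | $7p^2(q-1)$ |
| 8 | $u\to C_h$, $0\le j<q$ | $0$ | $-\kappa_j$ | $7p^2$ |
| 9 | $u\to v_i$ | $\beta^{i+1}-\beta^i$ | $0$ | $4p+4i+2$ |
| 10 | $C_h\to v_i$ | $0$ | $0$ | $4p$ |

Every other source-terminal pair has $x^0=0$, $c=4\theta_1$ and $d=1$. The weight $d^*$ is one plus the sum of all entries of $x^0$ and all weights not of type 1. Put $b=Ax^0$.

All data are integers, and all supplies and demands are positive. The graph is complete bipartite, and its number of arcs is

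$$n=(h+1+kt)(2h+q+1+ktp).$$

Adding a constant to all costs only translates $K$ and $\bar c$. So the costs can be made positive without affecting any argument below.

A vector $s\in\{0,1\}^h$ gives each group the two numbers

$$i^*=\sum_{r\text{ fine}}\omega_r(1-s_r),\qquad j^*=\sum_{r\text{ coarse}}\omega_rs_r,$$

which determine $s$ on that group. Write $i^*_{\ell\tau},j^*_{\ell\tau}$ for group $\tau$ of block $\ell$, and define

$$\alpha_\ell=\sum_{\tau=0}^{t-1}\beta^{\tau pq+j^*_{\ell\tau}p+i^*_{\ell\tau}}-\beta^U\sum_{r\in\text{block }\ell}2\cdot4^{h-r}B_rs_r,\qquad K(s)=-\sum_{\ell=1}^kG^{k-\ell}\alpha_\ell.\tag{3}$$

Let $X_\ell$ be the set of the $(pq)^t$ possible values of $\alpha_\ell$. It does not depend on $G$. Its members are integer polynomials in $\beta$ whose remainders modulo $\beta^U$ are distinct sums of $t$ distinct powers. So Lemma 4 applies to $X_\ell$ when $\beta=2$, and Lemma 5 applies when $\beta$ is large.

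**Lemma 7.** *For $K=K(s)$, the problem has a unique optimal solution. Its entry on the type 2 arc with index $r$ is $2s_r\theta_r$.*

**Proof.** We construct $\pi$, $z$ and $y$ as in Lemma 1. Give all nodes of $C_r$ the potential $\pi(C_r)=2\sum_{r'\le r}s_{r'}\theta_{r'}$. In each group put

$$\pi_u=\pi(C_h)-\kappa_{j^*},\qquad \pi_{v_i}=\pi(C_h)\ \ (i<i^*),\qquad \pi_{v_i}=\pi_u\ \ (i\ge i^*).$$

Let $z=\sum_rs_r\zeta_r+\zeta_{h+1}$, so that $0<z\beta^p<1$.

The following arcs have tension equal to cost and form a spanning tree:

* all arcs of type 1;
* for each $r$, the arc of type 2 if $s_r=0$, and that of type 3 if $s_r=1$;
* in each group, type 8 with $j=j^*$, type 9 with $i\ge i^*$, and type 10 with $i<i^*$.

On an arc of type 4 or 5, the tension differs from $2s_r\theta_r$ by less than $\theta_r$. On an arc of type 6, it differs from $-2s_r\theta_r$ by less than $\theta_r$. Condition (1) therefore prescribes the following flows outside the tree.

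| Non-tree arc | Flow |
|---|---|
| types 2–5 | $s_r$ times the weight |
| type 6 | $1-s_r$ times the weight |
| types 7 and 9 | minus the weight |
| type 8 with $j>j^*$, and type 10 | the weight |
| all others | $0$ |

The equation $Ay=zb$ determines the tree flows. We show that they lie strictly between their bounds.

*The terminal $v_i$.* Its inflow must be $\varrho=z(\beta^{i+1}-\beta^i)\in(0,1)$. Type 6 brings $4i^*$. If $i<i^*$, the tree arc carries $\varrho+4p+2-4(i^*-i)\in(0,4p)$. If $i\ge i^*$, it carries $\varrho-4p-4i^*\in(-(4p+4i+2),0)$.

*The source $u$.* Its outflow must be $z\beta^p$. The non-tree arcs of types 5, 7 and 8 together carry

$$7p^2\big(j^*-(q-1)+(q-1-j^*)\big)=0.$$

The type 9 arcs have total weight $6p^2$ and all carry negative flow. So the tree arc of type 8 carries an amount in $(0,6p^2+1)\subseteq(0,7p^2)$.

*The tree arc from $C_r$ to $C_{r-1}$.* The set of nodes outside $C_0,\dots,C_{r-1}$ must have net outflow $zB_r$. The non-tree arcs of types 2–4 leaving this set carry $B_r\sum_{r'\le r}s_{r'}\zeta_{r'}$. All arcs of types 5 and 6 together have weight less than $E$. So the flow on the tree arc differs by less than $E$ from $B_r\rho_r$, where

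$$\rho_r=z-\sum_{r'\le r}s_{r'}\zeta_{r'}\in[\zeta_{h+1},\zeta_r/3].$$

Since $B_h\le\delta_r\le B_r\le2\delta_r$, we have

$$E\le B_r\rho_r\le\tfrac23\delta_r\zeta_r,\qquad E=B_h\zeta_{h+1}\le\tfrac14\delta_r\zeta_r.$$

The flow thus lies in $(0,\delta_r\zeta_r)$.

*Type 1.* Conservation at the head of the arc shows that its flow is less than $d^*$ in absolute value.

By Lemma 1, $c^\pi$ is the unique optimal solution for $K=\pi b=\sum_jx^0_j\,\pi A_j$. The type 2 arc with index $r$ has tension $2s_r\theta_r$ and contributes $2B_rs_r\theta_r$ to this sum. Types 7 and 9 of a group contribute

$$-\kappa_{j^*}\Big(1+\sum_{i<i^*}(\beta^{i+1}-\beta^i)\Big)=-\kappa_{j^*}\beta^{i^*}.$$

Comparing with (3) gives $\pi b=K(s)$. ∎

**Lemma 8.** *Let $k=T+1$. Suppose every integral sub-problem of size $N$ and degree $D$ has at most $Z$ roots in each $X_\ell$. Let $M$ be the largest absolute value in these sets, take $\eta$ from Lemma 6, and put $G=2M/\eta$. For uniformly random $s$, a $(T,P,N,D)$-algorithm is correct at $K(s)$ with probability at most*

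$$\frac{2TPRZ+2D}{(pq)^t}.\tag{4}$$

**Proof.** Fix the random bits of the algorithm. The numbers $\alpha_\ell\in X_\ell$ are independent and uniform. Call $(\alpha_1,\dots,\alpha_\ell)$ *good* if all its completions receive the same answers in the first $\ell$ rounds. The empty sequence is good.

A good sequence of length $\ell-1<T$ determines the sub-problems of round $\ell$. Substitute

$$K=-\sum_{\ell'<\ell}G^{k-\ell'}\alpha_{\ell'}-G^{k-\ell}\xi.$$

This gives at most $P$ sub-problems in $\xi$ of the same size and degree. Every completion of $(\alpha_1,\dots,\alpha_\ell)$ has $|\xi-\alpha_\ell|\le M/(G-1)\le\eta$. So the longer sequence is good unless $\alpha_\ell$ is within $\eta$ of a root. By Lemma 6, this excludes at most $2PRZ$ values. Hence $(\alpha_1,\dots,\alpha_T)$ is good except with probability at most $2TPRZ/(pq)^t$.

A good sequence of length $T$ determines the output functions. Consider those for the type 2 arcs of the last block. If all are constant, Lemma 7 shows that they are correct for at most one $\alpha_k$. Otherwise one of them is not constant, and it takes the values $0$ and $2\theta_r$ at no more than $2D$ points in total. Different $\alpha_k$ give different $K$, and (4) follows. ∎

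**Choice of parameters.** Given integers $\gamma\ge1$ and $T$, put $\lambda=\lceil\log(\gamma T)\rceil$. In each case below we choose $t\le(\gamma T)^3$ and a power of two $p\in[\gamma T,(\gamma T)^3]$. We then put $k=T+1$, let $q$ be the least power of two with $q\ge ktp$, and set $N=\gamma n$.

For large $T$ we have $w=O(\lambda)$ and $w\le p$, so $h\le q$. This gives, with absolute constants,

$$n\le10hq,\qquad \log N=O(\lambda),\qquad \frac N{pq}=O\Big(\frac{\gamma Tt\lambda}{p}\Big),\qquad \frac R{tpq}=O\Big(\frac{\gamma T\lambda^2}{p}\Big).\tag{5}$$

The number $n$ depends on neither $\beta$ nor $G$, and $\mathcal L$ does not depend on $G$. We choose $\beta$ next, and finally $G$ as in Lemma 8. For $\beta=2$, the table of arcs gives $\log\mathcal L=\Theta(p+h)$.

**Theorem 1.** *Fix an integer $D\ge1$.*

1. *For all sufficiently large $T$ and all integers $\gamma\ge1$, there is an integral Hitchcock instance that no $(T,n^D,\gamma n,D)$-algorithm solves, with*
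$$T=\Theta\Big(\frac{\log\mathcal L}{\gamma(\log\log\mathcal L)^2}\Big).$$
*The instance and the values of $K$ used have encoding length polynomial in $n$.*
2. *Fix also $\gamma$. For all sufficiently large $T$ and $P=\lceil T^{T/2}\rceil$, there is an integral Hitchcock instance that no $(T,P,\gamma n,D)$-algorithm solves, with $T=\Omega(\log\mathcal L/\log P)$.*

**Proof.** Take $\beta=2$. By Lemma 4 and (5), the probability (4) is at most

$$P\,2^{O(D\lambda)}\rho^t+2D\,4^{-t},\qquad\text{where }\rho=\frac{3(R+D)}{tpq}=O\Big(\frac{\gamma T\lambda^2}p\Big).$$

(1) Let $t=C_1\lambda$, and let $p$ be the least power of two with $p\ge C_2\gamma T\lambda^2$. A large absolute constant $C_2$ gives $\rho\le1/2$. With $P=n^D$, the probability is then at most $2^{O(D\lambda)-C_1\lambda}$. This is below $1/2$ for a large integer $C_1=C_1(D)$.

Moreover $h=O(T\lambda^2)$. Hence $\log\mathcal L=\Theta(\gamma T\lambda^2)$ and $\log\log\mathcal L=\Theta(\lambda)$. Since $\gamma\le p\le n$, the quantities $N$, $U$, $\log M$ and $\log G$ are polynomial in $n$. So are the lengths of the costs and of $K(s)$.

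(2) Let $t=T$, and let $p$ be the least power of two with $p\ge T^2$. For large $T$ we have $\rho\le T^{-2/3}$, and the probability is at most $T^{O(D)-T/6}+2D\,4^{-T}<1/2$. Here $\log\mathcal L=O(T^2\log T)=O(T\log P)$. ∎

In part (1) we have $\log n=\Theta(\log\log\mathcal L)$. For constant $\gamma$, Lemma 2(1) shows that this part is tight in the model up to a factor $O(\log\log\mathcal L)$. The same lemma shows that part (2) is tight up to a constant factor.

**Theorem 2.** *Fix $0<\varepsilon\le1$. For infinitely many $n$ there is an integral Hitchcock instance with $n$ variables that has the following property. Every arithmetic algorithm that solves it with at most $2^{n^{\varepsilon/7}}$ processors and sub-problems of size at most $n^{2-\varepsilon}$ takes more than $n^{\varepsilon/7}$ steps. No bound on the encoding length of the instance is claimed.*

**Proof.** Let $T$ be large. Take $\gamma=\lceil T^{7/\varepsilon-7}\rceil$ and $t=C_1T\lambda$, and let $p$ be the least power of two with $p\ge C_2\gamma Tt\lambda$. By (5), a large constant $C_2$ gives $N/(pq)\le1/2$.

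Put $P=2^T$ and $D=2N^T$. Choose $\beta$ so large that Lemma 5 applies to every $X_\ell$. Then (4) is at most

$$(2TPRDN+2D)\,2^{-t}=2^{O(T\lambda)-C_1T\lambda},$$

which is below $1/2$ for a large integer constant $C_1$. By the observation after Definition 3, no arithmetic algorithm with $T$ steps, $2^T$ processors and sub-problems of size $N$ solves the instance.

Finally, $n\le10hq=O(\gamma T^6\lambda^5)$, so $n\le T^{7/\varepsilon}$ for large $T$. Hence $T\ge n^{\varepsilon/7}$ and $N=\gamma n\ge n^{2-\varepsilon}$. ∎

By Lemma 2(2), the size $n^{2-\varepsilon}$ cannot be replaced by $n^2+1$.

### 4.2. The shortest path problem

The following observation adapts the duality arguments of Fulkerson and Harding (1977) and Ahuja and Orlin (2001). We include it for contrast.

**Theorem 3.** *For the shortest path problem, $(RIOVLP_1)$ is solved by one minimum cost flow problem with $n+1$ arcs. This is a sub-problem of size $O(n)$ and degree 1.*

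**Proof.** Here $-b$ is the incidence vector of an arc from the destination to the origin. Add this arc with cost $-K$ and unrestricted flow $z$. The resulting circulation problem

$$\min\{cy-Kz: Ay-zb=0,\ l\le y\le d\}$$

is feasible and bounded. An optimal flow and optimal potentials satisfy (1). The new arc has reduced cost zero, so $\pi b=K$. By Lemma 1, $c^\pi$ is optimal. ∎

## 5. Conclusions and further research

The two applications of Jia et al. (2023) behave differently. For shortest paths, the binary search can be removed. For the Hitchcock problem, in the model of Definition 2, no choice of linear-size sub-problems of bounded degree saves more than a factor $O((\log\log\mathcal L)^2)$ in the worst-case number of rounds. With unrestricted arithmetic and numbers, a polynomial number of parallel steps remains necessary for sub-problems of size $n^{2-\varepsilon}$.

Three questions remain. The first is to close the gap in Theorem 1(1). The second is whether a constant number of rounds suffices when $\mathcal L$ is polynomial in $n$, a range that our instances do not cover. The third is whether the single sub-problem of Lemma 2(2) can be replaced by an actual minimum cost flow problem of comparable size.
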